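# Randomized Compression of Rank-Structured Matrices with Optimal Pre-factors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Algorithms are given for reconstructing a strongly admissible rank-structured matrix $A$ from products of $A$ and $A^*$ with random vectors. For block rank $k$ and a tree of depth $L$ in $d$ dimensions, the graph coloring method of Levitt and Martinsson uses, to leading order, $2\cdot6^dkL$ products in the $\mathcal H^1$ format and $(5^d+6^d)kL$ products in the uniform $\mathcal H^1$ format. We prove that the optimal pre-factors are $2(6^d-3^d)$ and $2$, respectively. For uniform $\mathcal H^1$ matrices, the leading term is thus independent of the dimension. The upper bounds hold for every matrix in the format and every point distribution, and all test matrices are drawn in advance. For fixed $d$, $k$ and $\varepsilon>0$, the pre-factors $2(6^d-3^d)$ and $2+\varepsilon$ are attained in quasilinear time. The matching lower bounds allow adaptive algorithms.

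## 1. Introduction

We determine, to leading order, how many matrix-vector products are needed to compress a hierarchical matrix whose bases are not nested. Such a matrix is indexed by $N$ points in $[0,1)^d$. The points are organized in a tree of depth $L$, typically $L\sim\log N$, with at most $m$ points per leaf. In the $\mathcal H^1$ format, each admissible block has rank at most $k$. In the uniform $\mathcal H^1$ format, the admissible blocks of a box also share their bases.

The tree is known, but the matrix $A$ is available only through *samples*, each of which is a product $Ax$ or $A^*x$. This happens, for example, when $A$ is a Schur complement or a product of integral operators. The task is to recover $A$ from as few samples as possible. We assume throughout that the rank bounds and the arithmetic are exact.

The peeling algorithm of Lin, Lu and Ying [8] uses $O(8^dkL)$ samples. Levitt and Martinsson [6] design its test matrices by graph coloring. Ignoring oversampling, their bound on the *pre-factor*, the coefficient of $kL$, is $2\cdot6^d$ for $\mathcal H^1$ matrices and $5^d+6^d$ for uniform $\mathcal H^1$ matrices. We prove the following.

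**Theorem 1.1.** *Every $\mathcal H^1$ matrix can be recovered with probability one from*
$$2(6^d-3^d)kL+2k+3^dm$$
*samples, using $O_d(k(kL+m)NL)$ flops.*

**Theorem 1.2.** *Every uniform $\mathcal H^1$ matrix with $L\ge2$ can be recovered with probability one within each of the following budgets.*

*(a) For any $\varepsilon\in(0,1]$:*
$$(2+\varepsilon)kL+O_{d,\varepsilon}(k)+3^dm$$
*samples and $O_d(k(kL+m)NL)+O_{d,k,\varepsilon}(NL)$ flops.*

*(b) $2kL+O_d(kL/\log L)+3^dm$ samples, with no restriction on flops.*

*(c) $(8\cdot3^{d-1}+2)\max\{m,(L+2^d)k\}$ samples and $O_d(N(kL+m)^3)$ flops.*

**Theorem 1.3.** *Suppose each of the $2^{dL}$ leaves holds $m\ge k$ points. Consider an algorithm, possibly adaptive and randomized, that takes at most $\ell$ samples and recovers each matrix in the format with positive probability. Then*
$$\ell\ge2(6^d-3^d)kL-(3d+2)6^dk\quad\text{for }\mathcal H^1,\qquad \ell\ge2k(L-2)\quad\text{for uniform }\mathcal H^1.$$

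The pre-factors compare as follows, with the values for $d=3$ in brackets.

| Format | Graph coloring | This paper | Lower bound |
|---|---|---|---|
| $\mathcal H^1$ | $2\cdot6^d$ [432] | $2(6^d-3^d)$ [378] | $2(6^d-3^d)$ |
| Uniform $\mathcal H^1$ | $5^d+6^d$ [341] | $2$ | $2$ |
| Uniform $\mathcal H^1$, flops polynomial in $k$ | $5^d+6^d$ [341] | $8\cdot3^{d-1}+2$ [74] | $2$ |

Parts (a) and (b) of Theorem 1.2 are the main contribution. Peeling spends $6^dk$ samples per level to obtain the small matrices that couple the bases, because it must subtract each level before starting the next. We leave these matrices undetermined and spend only about $2k$ samples per level on the bases. We then show that $O_{d,\varepsilon}(k\sqrt w)$ further samples remove the remaining ambiguity on $w$ levels at once.

These two parts are asymptotic results. Their lower-order terms are very large, and the algorithm solves local polynomial systems at a cost that we do not bound by a polynomial in $k$. Theorem 1.1 and Theorem 1.2(c) use only standard linear algebra.

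**Remark 1.4 (Related work).** For nested bases, a number of samples independent of $L$ suffices. This was shown for weak admissibility in [7] and for $\mathcal H^2$ matrices in [12, 13]. A uniform $\mathcal H^1$ matrix is an $\mathcal H^2$ matrix of rank at most $kL$, but these methods need more samples than there are active indices in a neighborhood, so the resulting pre-factor is again exponential in $d$. We use their *block nullification* repeatedly, and Theorem 1.2(c) is an adaptation of them. The test matrices of Section 4.2.1 develop the *tagging* of Pearce, Yesypenko, Levitt and Martinsson [11].

For weakly admissible (HODLR) matrices, Chen et al. [3] prove approximation guarantees and show that the order $kL$ is optimal, without determining the constant. Lower bounds by parameter counting appear in [5]. Amsel et al. [1] learn linear families from a number of samples close to the square root of their dimension, and Step 3 in Section 4.2.2 is a multiscale analogue of that effect. Reducing to finitely many candidates and separating them with one more measurement is a known device; see [4].

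Section 2 collects tools and Section 3 defines the formats. Section 4 proves Theorems 1.1 and 1.2, and Section 5 proves Theorem 1.3.

## 2. Preliminaries

### 2.1. Notation

We write $B(I,J)$ for a submatrix and $I^c$ for the complement of an index set. The transpose, pseudoinverse, column space and row space of $B$ are $B^*$, $B^\dagger$, $\operatorname{col}B$ and $\operatorname{row}B$. Gaussian matrices have independent standard normal entries and are drawn independently of each other. We abbreviate "almost surely" to "a.s." A flop is a real arithmetic operation, a comparison, or a Gaussian draw.

### 2.2. Randomized compression

A nonzero polynomial vanishes only on a null set. Hence, if $\Omega$ has $s$ columns and its law has a density, then $v\mapsto v\Omega$ is a.s. injective on any fixed space of row vectors of dimension at most $s$. In particular, $\operatorname{col}(B\Omega)=\operatorname{col}B$ a.s. when $\operatorname{rank}B\le s$.

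We also use the generalized Nyström identity (see [10]), which is checked by inserting a full-rank factorization of $B$:
$$\operatorname{rank}(H^*BG)=\operatorname{rank}B\quad\Longrightarrow\quad B=(BG)(H^*BG)^\dagger(H^*B).\tag{2.1}$$

### 2.3. Two lemmas on families of matrices

We need these facts about semialgebraic sets [2, Ch. 2]:

- A set defined from semialgebraic sets by a first-order formula is semialgebraic.
- Each semialgebraic set is a finite disjoint union of connected semialgebraic analytic submanifolds. In particular, a countable one is finite.
- A nowhere dense semialgebraic subset of such a manifold has smaller dimension.
- A semialgebraic map does not increase dimension. The dimension of its domain is at most that of its image plus the largest dimension of a fiber.

The first lemma confines the matrices missed by a sketch to a small column space that does not depend on the sketch. This will let us reuse one sketch on many levels. The extremal choice in its proof is borrowed from the construction of Harder–Narasimhan filtrations.

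**Lemma 2.1.** *Let $\mathcal L$ be a linear space of matrices with $\dim\mathcal L\le r^2$, whose columns all lie in a space $\mathcal Y$ of dimension $p$. There is a nonrandom subspace $\mathcal R\subseteq\mathcal Y$ with $\dim\mathcal R\le r$ and the following property. If $\Omega$ is Gaussian with $s\ge p+r$ columns, then a.s. every $E\in\mathcal L$ with $E\Omega=0$ has $\operatorname{col}E\subseteq\mathcal R$.*

*Proof.* For a subspace $\mathcal X\subseteq\mathcal Y$, put $\mathcal L_{\mathcal X}=\{E\in\mathcal L:\operatorname{col}E\subseteq\mathcal X\}$. Let $\mathcal R$ maximize $\dim\mathcal L_{\mathcal X}-r\dim\mathcal X$. Comparison with $\mathcal X=0$ gives $\dim\mathcal R\le r$.

Let $\Pi$ be the orthogonal projector onto $\mathcal R^\perp$, and let $\mathcal X\subseteq\Pi\mathcal Y$ have dimension $j\ge1$. By maximality, the members of $\Pi\mathcal L$ with columns in $\mathcal X$ form a space of dimension
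$$\dim\mathcal L_{\mathcal R+\mathcal X}-\dim\mathcal L_{\mathcal R}\le rj.$$
The subspaces $\mathcal X$ form a Grassmannian of dimension at most $j(p-j)$. So the rank-$j$ members of $\Pi\mathcal L$ form a set of dimension at most $j(p-j)+rj<js$.

Let $\Omega$ be $n\times s$. Each rank-$j$ matrix annihilates a space of such $\Omega$ of dimension $(n-j)s$. The set of $\Omega$ annihilated by some nonzero member of $\Pi\mathcal L$ therefore has dimension less than $ns$, and is null. Outside it, $E\Omega=0$ implies $\Pi E=0$. ∎

The second lemma reduces a nonlinear recovery problem to its linearization. A *tangent* to a set at $B$ is the velocity at $B$ of a smooth curve in that set.

**Lemma 2.2.** *Fix finitely many semialgebraic sets $\mathcal F_i$ of matrices of one size, and a set $I$ of row indices. Let $\Phi_\omega$ be a linear map on matrices whose coefficients are polynomials in a Gaussian vector $\omega$. Suppose that for each $i$ and each $B\in\mathcal F_i$, a.s. every tangent $E$ to $\mathcal F_i$ at $B$ with $\Phi_\omega(E)=0$ satisfies $E(I,:)=0$.*

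*Then there is a procedure with a bounded number of flops that, for each $B\in\bigcup_i\mathcal F_i$, a.s. computes $B(I,:)$ from $\omega$, $\Phi_\omega(B)$, an independent Gaussian vector $x$, and $B(I,:)x$.*

*Proof.* Write $\pi(B)=B(I,:)$. Split each $\mathcal F_i$ into connected semialgebraic analytic manifolds $Z$. For $B\in Z$, let $\rho_Z(B)$ be the maximum over $\omega$ of the rank of $\Phi_\omega$ on the tangent space $T_BZ$. The set on which $\rho_Z$ is largest is semialgebraic and open in $Z$, and it is dense by analyticity. Its complement has smaller dimension, and we split it again. After finitely many steps, $\rho_Z$ is constant on every piece $Z$.

By hypothesis, the map $(\Phi_\omega,\pi)$ has rank at most $\rho_Z$ on each $T_BZ$ for almost every $\omega$. By continuity, this holds for every $\omega$.

Now fix $B\in Z$. Almost surely, $\Phi_\omega$ has rank $\rho_Z$ on $T_BZ$, and therefore on all nearby tangent spaces. On these spaces, $\pi$ must vanish on the kernel of $\Phi_\omega$. By the constant rank theorem, $\pi$ is constant near $B$ on the fiber $Z\cap\Phi_\omega^{-1}(y)$, where $y=\Phi_\omega(B)$.

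Let $\Lambda(\omega,y)$ be the set of values that $\pi$ takes identically on some nonempty relatively open subset of one of the fibers $Z\cap\Phi_\omega^{-1}(y)$. This set is countable and semialgebraic, hence finite. It a.s. contains $\pi(B)$.

It remains to compute $\pi(B)$. For an entry $e$, the statement "$z$ is entry $e$ of a member of $\Lambda(\omega,y)$" is a sign condition on a fixed finite list of polynomials in $(\omega,y,z)$. Substitute the observed $(\omega,y)$, multiply those polynomials that are not identically zero in $z$, and let $f_e(z)$ be the square-free part. Every $z$ satisfying the statement is a root of $f_e$, since otherwise a whole interval would satisfy it.

The equations $f_e(X_e)=0$ thus have finitely many complex solutions $X$. These include $\pi(B)$ and do not depend on $x$. Almost surely, only $\pi(B)$ also satisfies $Xx=\pi(B)x$. The algebra $\mathbb C[X]/(f_e(X_e))_e$ has bounded dimension and is the algebra of functions on the solutions. Its quotient by the ideal generated by the entries of $Xx-\pi(B)x$ is therefore one-dimensional, and there $X_e=\pi(B)_e$. Since all the coefficients are real, Gaussian elimination of bounded size finds these values. ∎

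## 3. Rank-structured matrices

We use the formats of [6]. It is convenient to extend the dyadic grid to all of $\mathbb R^d$ and to all integer levels. A *box* of level $l$ is a cube $\alpha=2^{-l}(a+[0,1)^d)$ with integer coordinates $a=(\alpha(1),\dots,\alpha(d))$. Its ancestor on level $j\le l$ is $\alpha_j$. The set $I_\alpha$, which may be empty, indexes the points in $\alpha$. We have $|I_\alpha|\le m$ on level $L$.

The *distance* between boxes of one level is $\max_c|\alpha(c)-\beta(c)|$. Boxes at distance at most one are *neighbors*. A pair of boxes is *admissible* if their parents are neighbors and they are not. Let $J_\alpha$ be the union of the $I_\beta$ with $(\alpha,\beta)$ admissible. Let the *far field* $F_\alpha$ be the union of the $I_\beta$ over all non-neighbors $\beta$ of $\alpha$. For $\alpha$ of level $l$,
$$F_\alpha=F_{\alpha_{l-1}}\sqcup J_\alpha.\tag{3.1}$$

The matrix $A$ is an *$\mathcal H^1$ matrix* if $\operatorname{rank}A(I_\alpha,I_\beta)\le k$ for every admissible pair of level at most $L$. It is a *uniform $\mathcal H^1$ matrix* if every box of level at most $L$ satisfies
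$$\operatorname{rank}A(I_\alpha,J_\alpha)\le k,\qquad\operatorname{rank}A(J_\alpha,I_\alpha)\le k.\tag{3.2}$$
In both formats, the blocks between neighboring leaves are arbitrary.

As in [6, 9], let $A^{(l)}$ agree with $A$ on the admissible blocks of level at most $l$ and vanish elsewhere. Then $A^{(l)}=0$ for $l\le1$, and $A-A^{(l)}$ is supported on the neighbor pairs of level $l$. In factored form, $A^{(l)}$ can be applied to a vector in $O_d(kNL)$ flops.

## 4. Compressing rank-structured matrices with shared samples

### 4.1. $\mathcal H^1$ matrix compression

The general pattern in [6] has $6^d$ test matrices per level. If all levels are built from one Gaussian matrix, then $3^d$ of these are redundant.

#### 4.1.1. Compressing the admissible blocks

Draw $N\times k$ Gaussian matrices $G$ and $H$, and form $AG$ and $A^*H$. The *class* of a box is its coordinate vector modulo 6. Exactly $6^d-3^d$ classes have an odd coordinate. For each such class and each level $l=1,\dots,L$, apply $A$ to the matrix that equals $G$ on the level-$l$ boxes of that class and vanishes elsewhere. Do the same with $A^*$ and $H$.

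We claim that after level $l$ we know $A^{(l)}$, together with
$$A(I_\alpha,I_\beta)G(I_\beta,:)\quad\text{and}\quad H(I_\alpha,:)^*A(I_\alpha,I_\beta)\tag{4.1}$$
for all neighbors $\alpha,\beta$ of level $l$. For $l=0$, these products are $AG$ and $H^*A$.

Assume the claim for $l-1$, and let $\tau$ have level $l-1$. The rows $I_\tau$ of $A-A^{(l-1)}$ are supported on the $6^d$ children $\beta$ of the neighbors of $\tau$, and these children have distinct classes. After subtracting the action of $A^{(l-1)}$, we can read off $A(I_\tau,I_\beta)G(I_\beta,:)$ whenever $\beta$ has an odd coordinate.

Each neighbor $\sigma$ of $\tau$ has exactly one remaining child. Its product follows from
$$\sum_{\beta\text{ child of }\sigma}A(I_\tau,I_\beta)G(I_\beta,:)=A(I_\tau,I_\sigma)G(I_\sigma,:),$$
whose right side is known. Restricting to the children of $\tau$, and arguing likewise for $A^*$, gives (4.1) for all neighboring and all admissible pairs of level $l$. The admissible blocks follow a.s. from (2.1), which proves the claim.

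#### 4.1.2. Extracting the leaf blocks

This step is taken from [6]. For each coordinate vector modulo 3, form the $N\times m$ test matrix that holds a zero-padded identity on the corresponding leaves and vanishes elsewhere. The neighbors of a leaf are distinct modulo 3. The products of $A-A^{(L)}$ with these $3^d$ matrices therefore display all the remaining blocks.

#### 4.1.3. Asymptotic complexity

We have taken $2k+2(6^d-3^d)kL+3^dm$ samples. Each needs at most one application of a truncated matrix. Evaluating (2.1) by rank-revealing elimination costs $O_d(k^2N)$ flops per level. This proves Theorem 1.1. ∎

**Remark 4.1 (Non-uniform trees).** For a nonempty box $\tau$ of level $l-1$, subtract the number of its nonempty neighbors from the number of their nonempty children. Let $\nu_l$ be the maximum over $\tau$. On level $l$, one may use $\nu_l$ test matrices, each of which scales every block $G(I_\beta,:)$ by its own Gaussian number. Together with the sums over siblings, this a.s. gives a system of full column rank for the products $A(I_\tau,I_\beta)G(I_\beta,:)$. The count becomes $2k(1+\sum_l\nu_l)+3^dm$. For HODLR matrices the same argument has $\nu_l=1$, so it uses $2k$ samples per level in place of the $4k$ of standard peeling [3].

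### 4.2. Uniform $\mathcal H^1$ matrix compression

We group the levels into *bands* of $h$ levels, and the bands into *windows* of $t^2$ bands. The integers $h,t\ge1$ are chosen in Section 4.2.4. Put
$$w=ht^2,\qquad r=5^d2^{hd}hkt,\qquad s=(6^d+2^d+1)r.\tag{4.2}$$

#### 4.2.1. Test matrices for one band

Consider the band of levels $l-h<j\le l$. For a box $\alpha$ of level $l$, define
$$J_\alpha^\circ=\bigsqcup_{l-h<j\le l}J_{\alpha_j}=F_\alpha\setminus F_{\alpha_{l-h}}.$$
For each axis $c$ and integer $u$, draw a Gaussian matrix $\Theta_{c,u}$ of size $k\times(h+3d)k$. For each axis $c$ and level-$l$ box $\beta$, draw a Gaussian matrix $\Gamma_{c,\beta}$ of size $|I_\beta|\times k$. The *band test matrix* is given by
$$\Omega(I_\beta,:)=\sum_{c=1}^d\Gamma_{c,\beta}\,\Theta_{c,\beta(c)}.\tag{4.3}$$
The $3^d$ neighbors of a box involve only $3d$ of the matrices $\Theta_{c,u}$, so they are cheap to nullify.

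**Lemma 4.2.** *Fix $\alpha$ of level $l$. For $l-h<j\le l$, let $W_j$ be a fixed matrix of full row rank, with at most $k$ rows, that vanishes outside the columns $J_{\alpha_j}$. Stack these matrices to form $W$. Then a.s. there is a matrix $P$ with*
$$\Omega(F_\alpha^c,:)P=0,\qquad W\Omega P=I.$$

*Proof.* Condition on the $3d$ matrices $\Theta_{c,u}$ with $|u-\alpha(c)|\le1$. Let $Q$ have $hk$ orthonormal columns in their common null space. Then $\Omega(F_\alpha^c,:)Q=0$. It suffices to show that $W\Omega Q$ a.s. has full row rank, since we can then take $P=Q(W\Omega Q)^\dagger$.

The remaining products $\Theta_{c,u}Q$ and the matrices $\Gamma_{c,\beta}$ are independent Gaussian matrices, and $W\Omega Q$ is polynomial in them. So we need only exhibit one choice of their values that gives full row rank.

Number the $h$ block rows of the $hk\times hk$ identity by the levels of the band. For $|u-\alpha(c)|\ge2$, let $\lambda_c(u)$ be the least $j>l-h$ with
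$$\bigl|\lfloor2^{j-l}u\rfloor-\alpha_j(c)\bigr|\ge2,$$
and let $\Theta_{c,u}Q$ be block row $\lambda_c(u)$.

Suppose $(\alpha_j,\beta_j)$ is admissible for a level $j$ of the band. All coarser ancestors of $\alpha$ and $\beta$ are then neighbors, so $\lambda_c(\beta(c))=j$ for some axis $c$. For one such axis, let $\Gamma_{c,\beta}$ be $W_j(:,I_\beta)^*$, padded with zero columns. Set all other $\Gamma_{c,\beta}$ to zero. Now $W\Omega Q$ is block diagonal with blocks $[\,W_jW_j^*\ \ 0\,]$, and has full row rank. ∎

#### 4.2.2. Recovering one patch

We first treat a model problem with levels $0,\dots,w$, whose size does not depend on $N$. Fix a level-0 box $\tau$. The *patch* consists of the level-0 boxes within distance 5 of $\tau$. Each of its level-$w$ boxes carries exactly $k$ indices, and all index sets in this subsection refer to these indices. A box is *inner* if its level-0 ancestor is within distance 4 of $\tau$.

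Let $\mathcal F$ be the set of matrices on the patch that are supported on the neighbor pairs of level 0 and satisfy (3.2) for all inner boxes of levels $1,\dots,w$. Let
$$\widehat\Omega=[\,\Omega_0\ \ \Omega_1\ \cdots\ \Omega_{t^2}\,],$$
where $\Omega_0$ is Gaussian with $s$ columns, and $\Omega_i$ for $i\ge1$ is the band test matrix with $l=ih$. Let $\widehat\Psi=[\,\Psi_0\ \cdots\ \Psi_{t^2}\,]$ be an independent copy, and let $x$ be a Gaussian vector.

**Proposition 4.3.** *For every $B\in\mathcal F$, the block row $B(I_\tau,:)$ can a.s. be computed from the inner rows of $B\widehat\Omega$, $B^*\widehat\Psi$ and $Bx$. The number of flops is bounded in terms of $d,k,h,t$.*

*Proof.* Split $\mathcal F$ into finitely many semialgebraic sets by prescribing the exact value of each rank in (3.2). Fix $B\in\mathcal F$. A tangent at $M$ to the matrices of fixed rank is the sum of a matrix with rows in $\operatorname{row}M$ and a matrix with columns in $\operatorname{col}M$. Let $\mathcal T$ be the linear space of matrices $E$, supported on level-0 neighbor pairs, that decompose in this way relative to $B$ on every block constrained by (3.2).

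Let $\mathcal K\subseteq\mathcal T$ be the subspace on which the inner rows of $E\Omega_i$ and $E^*\Psi_i$ vanish for all $i\ge1$. Let $\mathcal K_0\subseteq\mathcal K$ be the subspace on which they also vanish for $i=0$. By Lemma 2.2, it suffices to prove that a.s.
$$E(I_\tau,:)=0\quad\text{for all }E\in\mathcal K_0.\tag{4.4}$$

Call a box $\sigma$ *quiet* for $E$ if $E(I_\sigma,F_\sigma)=0$ and $E(F_\sigma,I_\sigma)=0$. All level-0 boxes are quiet. Define *central* boxes recursively: $\tau$ is central, and so is every child of a neighbor of a central box. Since $1+\frac12+\dots+2^{1-l}<2$, the level-0 ancestor of a central box is within distance 2 of $\tau$.

*Step 1: The effect of one band test.* For an inner box $\alpha$ of level $ih$, $i\ge1$, put
$$\mathcal U_\alpha=\operatorname{col}B(I_\alpha,J_\alpha^\circ),\qquad\mathcal V_\alpha=\operatorname{row}B(J_\alpha^\circ,I_\alpha).$$
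Both spaces have dimension at most $hk$. We claim that a.s., for every $E\in\mathcal K$ for which $\alpha_{(i-1)h}$ is quiet,
$$\operatorname{col}E(I_\alpha,J_\alpha^\circ)\subseteq\mathcal U_\alpha,\qquad\operatorname{row}E(J_\alpha^\circ,I_\alpha)\subseteq\mathcal V_\alpha.\tag{4.5}$$

For each level $j$ of the band, let the rows of $W_j$ be a basis of $\operatorname{row}B(I_{\alpha_j},J_{\alpha_j})$, padded with zeros. Take $W$ and $P$ from Lemma 4.2. By (3.1), quietness and the definition of $\mathcal T$,
$$E(I_\alpha,:)=XW+E'+E'',$$
where $\operatorname{col}E'\subseteq\mathcal U_\alpha$ and $E''$ is supported on the columns $F_\alpha^c$. Multiplication by $\Omega_iP$ gives $0=X+E'\Omega_iP$. Hence $\operatorname{col}X\subseteq\mathcal U_\alpha$, which yields the first inclusion. The second follows by transposition.

From now on, we condition on band test matrices for which the claim holds. The space $\mathcal K$ is then fixed, while $\Omega_0$ and $\Psi_0$ are still Gaussian.

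*Step 2: Far fields depend on few parameters.* We claim that for each central box $\gamma$,
$$\dim\{E(I_\gamma,F_\gamma):E\in\mathcal K\}\le r^2,\qquad\dim\{E(F_\gamma,I_\gamma):E\in\mathcal K\}\le r^2.\tag{4.6}$$
This is trivial on level 0, so let $\gamma$ have level $l\ge1$. For $1\le i\le\lceil l/h\rceil$, let $\mathcal D_i$ consist of the level-$ih$ descendants of the boxes within distance 2 of $\gamma_{(i-1)h}$. It has $5^d2^{hd}$ members, all of them inner.

For each $i$ and all $\alpha,\beta\in\mathcal D_i$, require $E(I_\alpha,I_\beta)$ to be orthogonal, in the Frobenius inner product, to every matrix with columns in $\mathcal U_\alpha$ and rows in $\mathcal V_\beta$. This imposes at most
$$t^2(5^d2^{hd})^2(hk)^2=r^2$$
linear conditions on $E\in\mathcal K$. To prove (4.6), we show that they force $\gamma$ to be quiet.

Suppose that all boxes within distance 2 of $\gamma_{(i-1)h}$ are quiet, as is the case for $i=1$. Then (4.5) holds throughout $\mathcal D_i$. Let $\alpha$ be a level-$ih$ descendant of a neighbor of $\gamma_{(i-1)h}$, and let $\beta$ be a box of the same level with $I_\beta\subseteq J_\alpha^\circ$. Then $\beta\in\mathcal D_i$ and $I_\alpha\subseteq J_\beta^\circ$.

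By (4.5), the block $E(I_\alpha,I_\beta)$ has columns in $\mathcal U_\alpha$ and rows in $\mathcal V_\beta$. The imposed conditions make it zero, and likewise $E(I_\beta,I_\alpha)=0$. By (3.1), every such $\alpha$ is quiet.

If $i<\lceil l/h\rceil$, these boxes $\alpha$ include all boxes within distance 2 of $\gamma_{ih}$, because $2^h\ge2$. The induction therefore continues. For $i=\lceil l/h\rceil$, they include all level-$ih$ boxes $\alpha\subseteq\gamma$. Each of these has $F_\gamma\subseteq F_\alpha$, so $\gamma$ is quiet.

*Step 3: One dense sketch serves every level.* Working upward from level $w$, we construct spaces $\mathcal R_\gamma$ and $\mathcal C_\gamma$ for all central boxes $\gamma$. They have dimension at most $r$, do not depend on $\Omega_0$ or $\Psi_0$, and a.s. satisfy
$$\operatorname{col}E(I_\gamma,:)\subseteq\mathcal R_\gamma,\qquad\operatorname{row}E(:,I_\gamma)\subseteq\mathcal C_\gamma\qquad\text{for all }E\in\mathcal K_0.\tag{4.7}$$
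On level $w$ we take the full spaces, which have dimension $k\le r$.

Let $\gamma$ be central and of level less than $w$. Let $\mathcal Y$ be the direct sum of the $\mathcal R_\beta$ over its children. Let $\mathcal N$ be the direct sum of the $\mathcal C_\beta$ over the children of its neighbors, regarded as a space of row vectors supported on $F_\gamma^c$. Then $\dim\mathcal Y\le2^dr$ and $\dim\mathcal N\le6^dr$. For $E\in\mathcal K_0$, induction places the columns of $E(I_\gamma,:)$ in $\mathcal Y$ and the rows of $E(I_\gamma,F_\gamma^c)$ in $\mathcal N$.

Using only $\Omega_0(F_\gamma^c,:)$, choose $Q$ with $s-6^dr=(2^d+1)r$ orthonormal columns such that $\mathcal N\Omega_0Q=0$. Then $\Omega_0(F_\gamma,:)Q$ is Gaussian, and
$$E(I_\gamma,F_\gamma)\,\Omega_0(F_\gamma,:)Q=0\qquad\text{for all }E\in\mathcal K_0.$$
Apply Lemma 2.1 to the fixed space
$$\mathcal L=\{E(I_\gamma,F_\gamma):E\in\mathcal K,\ \operatorname{col}E(I_\gamma,F_\gamma)\subseteq\mathcal Y\},$$
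which has dimension at most $r^2$ by (4.6). We obtain a nonrandom space $\mathcal R_\gamma$ of dimension at most $r$ that a.s. contains $\operatorname{col}E(I_\gamma,F_\gamma)$ for every $E\in\mathcal K_0$.

If $v\perp\mathcal R_\gamma$, then the row $v^*E(I_\gamma,:)$ vanishes on $F_\gamma$, so it lies in $\mathcal N$. It is also annihilated by $\Omega_0$, which is a.s. injective on $\mathcal N$. Hence it is zero. This proves the first half of (4.7), and the second half is symmetric.

For $\gamma=\tau$ we have $\mathcal L=0$, so we may take $\mathcal R_\tau=0$. This is (4.4). ∎

#### 4.2.3. Compressing a window

We return to the matrix $A$. Suppose $A^{(a)}$ is known, and put $b=a+w\le L$ and $R=A-A^{(a)}$. Let $G$ and $H$ be block diagonal, with one Gaussian block of size $|I_\beta|\times k$ for each box $\beta$ of level $b$. The matrix
$$\widehat R=H^*RG$$
has $k$ indices per level-$b$ box, with zero rows and columns for empty boxes. We keep only the boxes in the patches around nonempty level-$a$ boxes, and we mark the index sets of $\widehat R$ with hats.

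Draw $\widehat\Omega$, $\widehat\Psi$ and $x$ as above on this whole index set, with levels shifted by $a$. Take the samples
$$AG[\,\widehat\Omega\ \ x\,],\qquad A^*H\widehat\Psi,\tag{4.8}$$
and subtract the action of $A^{(a)}$. The window is then recovered in three stages.

*Recovering $\widehat R$.* Multiplication by $H^*$ and $G$ preserves block supports and does not increase the ranks in (3.2). The restriction of $\widehat R$ to a patch therefore belongs to $\mathcal F$. Its inner rows and columns have no entries outside the patch, so (4.8) supplies the data for Proposition 4.3. Conditioning on $G$ and $H$, and applying the proposition around every nonempty level-$a$ box, we a.s. obtain $\widehat R$.

*Recovering $RG$ and $H^*R$.* Let $\alpha$ be a nonempty box of level $b$. For $a<j\le b$, the block $(RG)(I_\alpha,\widehat J_{\alpha_j})$ has rank at most $k$. It therefore a.s. has the same row space as the known block $\widehat R(\widehat I_\alpha,\widehat J_{\alpha_j})$. Let the rows of $W_j$ be a basis of that space, padded with zeros. Each row of $(RG)(I_\alpha,:)$ lies in the known space of vectors
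$$v=\sum_{a<j\le b}z_jW_j+v',\qquad v'\text{ supported on }\widehat F_\alpha^c.$$

Almost surely, $\widehat\Omega$ is injective on this space. To see this, suppose $v\widehat\Omega=0$, and suppose $z_j=0$ in all bands before the $i$th. Take $P$ from Lemma 4.2 for the box $\alpha_{a+ih}$. The later bands and $v'$ are supported on the neighbors of this box, so $v\Omega_iP=0$ gives $z_j=0$ in band $i$. By induction, $v=v'$. Finally, $v'\Omega_0=0$ gives $v'=0$, since $3^dk\le s$.

We thus obtain $RG$ from $RG\widehat\Omega$ by one small linear solve per row. We obtain $H^*R$ in the same way.

*Recovering the blocks.* Let $M$ be an admissible block of $A$ in the window, and let $G'$ and $H'$ be the corresponding diagonal parts of $G$ and $H$. We now know $MG'$ and $H'^*M$. Every submatrix of $M$ has rank at most $k$, so a.s. $\operatorname{col}(MG')=\operatorname{col}M$ and $\operatorname{row}(H'^*M)=\operatorname{row}M$. It follows that $\operatorname{rank}(H'^*MG')=\operatorname{rank}M$, and (2.1) gives $M$. The shared bases of a box are obtained by merging the column spaces, and the row spaces, of its blocks. This determines $A^{(b)}$.

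The complete algorithm starts at $a=L-w\lceil L/w\rceil\le0$, where $A^{(a)}=0$. It processes $\lceil L/w\rceil$ windows and ends with Section 4.1.2. None of its test matrices depends on $A$.

#### 4.2.4. Asymptotic complexity

Put $\kappa=(6^d+2^d+1)5^d2^{hd}$, so that $s=\kappa kw/t$. The number of samples in (4.8) is
$$2t^2(h+3d)k+2s+1\le2kw\Bigl(1+\frac{3d}{h}+\frac{\kappa+1}{t}\Bigr).\tag{4.9}$$

For Theorem 1.2(a), take $h=\lceil12d/\varepsilon\rceil$ and $t=\lceil4(\kappa+1)/\varepsilon\rceil$. Then (4.9) is at most $(2+\varepsilon)kw$, and $w$ depends only on $d$ and $\varepsilon$. The total number of samples is at most
$$(2+\varepsilon)k(L+w)+3^dm.$$
Each sample needs one application of a truncated matrix. A window has at most $N$ patches, and all its other work is bounded in terms of $d,k,\varepsilon$ per patch or per point. This gives the stated flop count.

For Theorem 1.2(b), take $h=\lceil\log_2L/(4d)\rceil$ and $t=\lceil\sqrt{L/h}\,\rceil$. There is a single window, with $w=L+O(\sqrt{L\log L})$ and $\kappa=O_d(L^{1/4})$. Hence (4.9) is $2kL+O_d(kL/\log L)$. ∎

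### 4.3. Uniform $\mathcal H^1$ compression by linear algebra alone

We prove Theorem 1.2(c) with the bottom-up scheme of [7, 12, 13], modified to coarsen one axis at a time. In this subsection, set
$$r=\max\{m,(L+2^d)k\},\qquad s=(4\cdot3^{d-1}+1)r.$$
The only samples are $A\Omega$ and $A^*\Psi$, for Gaussian $\Omega$ and $\Psi$ with $s$ columns each.

Start with the leaves as *cells*. Merge cells in pairs along the axes $1,\dots,d$ in turn, so that $d$ rounds lead from level $l$ to level $l-1$. We maintain a submatrix $M=A(S,T)$, where $S$ and $T$ are a.s. nonrandom and have at most $r$ indices per cell. We also maintain $M\Omega$ and $M^*\Psi$ for known matrices $\Omega$ and $\Psi$ whose laws have densities. Initially $M=A$.

Consider a newly merged cell with row indices $S_0$. Let $T_0$ be the column indices in the $4\cdot3^{d-1}$ old cells that form it or touch it, so that $|T_0|\le s-r$. The new cell consists of at most $2^d$ level-$l$ boxes with a common parent, and $T\setminus T_0$ lies in the far field of each. By (3.1) and (3.2), the block $M_0=A(S_0,T\setminus T_0)$ has rank at most $(l+2^d)k\le r$.

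Hence $\Omega$ is a.s. injective on $\operatorname{row}M_0\oplus\mathbb R^{T_0}$. Multiplying the rows $S_0$ of $M\Omega$ by a basis of the null space of $\Omega(T_0,:)$ therefore reveals $\operatorname{col}M_0$.

If $|S_0|>r$, keep the lexicographically first rows that form a basis of $\operatorname{row}M_0$, and express the other rows in terms of them. Both the choice and the coefficients depend only on $\operatorname{col}M_0$. Each discarded row of $M$ differs from the corresponding combination of kept rows by a vector supported on $T_0$, and $M\Omega$ determines that vector. Doing this in every cell, and likewise for columns, gives
$$M=X\,A(S',T)+D=A(S,T')X'+D'.$$
Here $X,X',D,D'$ are known and a.s. nonrandom, and $X$ and $X'$ contain identity matrices indexed by $S'$ and $T'$.

Thus $M$ is determined by $M'=A(S',T')$, and
$$M'(X'\Omega)=(M\Omega-D'\Omega)(S',:).$$
Since $X'$ has full row rank, $X'\Omega$ has a density. The other sketch is updated symmetrically, which restores the invariant. When one cell remains, $|T|\le s$ and $M\Omega$ determines $M$.

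Every cell that needs work costs $O(s^3)$ flops and loses at least one index, so the total is $O_d(Ns^3)$. The resulting representation stores $O(s)$ numbers per discarded index and can be applied in $O_d(Ns)$ flops. Running Section 4.1 on it produces the admissible blocks, and hence the shared bases, without further samples of $A$. ∎

## 5. Lower bounds

Each sample reveals $N$ numbers. The next lemma justifies parameter counting for nonlinear families and adaptive algorithms, which we assume to be measurable.

**Lemma 5.1.** *Let $A$ be drawn from a density on a $D$-dimensional analytic submanifold of $\mathbb R^{N\times N}$. An algorithm that takes at most $\ell<D/N$ samples outputs $A$ with probability zero.*

*Proof.* Call a law *$p$-smooth* if it is a countable mixture of laws that have densities on connected analytic submanifolds of dimension at least $p$.

Let $f$ be a linear map into $\mathbb R^N$. On each such manifold, the differential of $f$ has its maximal rank outside a null set. By the constant rank theorem, the rest is covered by countably many analytic charts in which $f$ is a projection onto at most $N$ coordinates, followed by an embedding. Split the law among these charts and apply Fubini's theorem in each. It follows that conditioning a $p$-smooth law on $f(A)$ a.s. gives a $(p-N)$-smooth law.

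Fix the random choices of the algorithm. Given the earlier answers, its next sample is a fixed linear map into $\mathbb R^N$. By induction, the law of $A$ given all answers is a.s. $(D-\ell N)$-smooth, so it has no atoms. The output is a function of the answers, and therefore equals $A$ with probability zero. Now average over the random choices. ∎

*Proof of Theorem 1.3.* The $n\times n$ matrices of rank exactly $k\le n$ form an analytic manifold of dimension $2nk-k^2$. A box of level $l$ holds $n=2^{-dl}N\ge k$ points, and $\sum_{l=0}^L2^{dl}\le2N/k$.

For the $\mathcal H^1$ format, let every admissible block be an arbitrary matrix of rank $k$. Counting neighbor pairs along each axis shows that level $l\ge1$ has
$$p_l=(6\cdot2^l-8)^d-(3\cdot2^l-2)^d$$
admissible pairs. Clearly $p_l\le6^d2^{dl}$, and Bernoulli's inequality gives $2^{-dl}p_l\ge6^d-3^d-\frac{4d}{3}6^d2^{-l}$. The format therefore contains a manifold of dimension
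$$D=\sum_{l=1}^Lp_l\bigl(2^{1-dl}Nk-k^2\bigr)\ge N\Bigl(2(6^d-3^d)kL-\bigl(\tfrac{8d}{3}+2\bigr)6^dk\Bigr).$$

For the uniform format, pair the boxes of each level $l\ge2$ by flipping the binary digit of value 2 in the first coordinate. Paired boxes are at distance 2 and have neighboring parents, so they are admissible. Give their blocks arbitrary values of rank $k$, and set all other blocks to zero. Each box then has one nonzero admissible block in its block row and one in its block column, so (3.2) holds. This manifold has dimension
$$D=\sum_{l=2}^L\bigl(2Nk-2^{dl}k^2\bigr)\ge2Nk(L-2).$$

In both cases, Lemma 5.1 gives $\ell\ge D/N$. ∎

## 6. Conclusions

For fixed $d$ and $m=O(k)$, the worst-case number of samples needed for exact recovery is asymptotic, as $L\to\infty$, to $2(6^d-3^d)kL$ for $\mathcal H^1$ matrices and to $2kL$ for uniform $\mathcal H^1$ matrices. Both upper bounds come from sharing samples between levels.

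We do not know whether the pre-factor 2, or any pre-factor independent of $d$, can be attained with a flop count polynomial in $k$. We also have not analyzed the algorithms for blocks that are only numerically of low rank.
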